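# A 3/2-Approximation for Strip Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In strip packing, rectangles are to be placed without overlap or rotation in a strip of width 1 so that the height used is minimal. We give a deterministic polynomial-time algorithm with absolute approximation ratio 3/2, for all instances and with no additional ε. The best published ratio is 5/3 + ε, due to Harren, Jansen, Prädel and van Stee. No ratio below 3/2 is possible unless P = NP, so our ratio is optimal. The degree of the polynomial is a very large constant.

**Keywords:** strip packing, rectangle packing, approximation algorithm, absolute worst-case ratio

## 1 Introduction

An instance of strip packing is a set I of n rectangles with rational widths and heights. They must be placed in a strip of width 1, axis-parallel, unrotated and with disjoint interiors. The least possible height is denoted by OPT(I). The problem models cutting from a roll of material and scheduling jobs on consecutive processors.

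An algorithm A has absolute approximation ratio r if A(I) ≤ r·OPT(I) for all I. Deciding whether rectangles of height 1 fit into height 2 includes the Partition problem. Hence r < 3/2 is impossible in polynomial time unless P = NP.

**Results.** The first guarantees were 3 and 2.7, by Baker et al. [1] and Coffman et al. [2]. Sleator [16] reached 2.5, and Schiermeyer [15] and Steinberg [17] reached 2. Harren and van Stee [6] obtained 1.9396. Harren, Jansen, Prädel and van Stee [5] obtained 5/3 + ε and left the gap to 3/2 open. Their bound was still reported as the best known in 2026 [14].

The ratio 3/2 + ε is known for polynomially bounded widths [10] and for skewed rectangles [4]. It is also known for two relatives of the problem, guillotine strip packing [12] and demand strip packing [3]. In pseudo-polynomial time the threshold is 5/4 [7, 8], and there are asymptotic approximation schemes [9, 11]. We show that for the general problem the lower bound itself is attained.

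**Theorem 1.** *There is a deterministic polynomial-time algorithm A such that A(I) ≤ (3/2)·OPT(I) for every strip packing instance I.*

**Techniques.** As in [5], a knapsack approximation scheme packs almost everything, and the difficulty is to leave thin slots for the rest. We put the slots into the knapsack instance as dummy rectangles, so we only have to prove that a suitable packing exists. Tall rectangles need no slot if they can be glued, in sorted order, into a few blocks. Similar alternatives between a spare slot and sorted tall items appear in [3, 4, 12]. Our rounding and slicing are standard, compare [10, 13].

The main new step produces these blocks with a single vertical cut. Widening a column of tall rectangles never disturbs the rectangles that pass over it. We therefore widen all columns but one and pad them with rectangles from that one. Only what passes over or under the shrinking column has to be repacked.

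To remove ε, we must stay a constant below 3/2 whenever the approximation scheme is used. We show that this is possible outside three families of instances, and we pack those families directly.

## 2 Overview of the algorithm

For a set X of rectangles, w(X), h(X) and A(X) denote total width, height and area, and h_max(X) denotes the largest height. Two packed rectangles *overlap* if their x-ranges share an interval. One of them is then *under* the other. A *line* is a vertical line, and a *level* is a y-coordinate.

**Subroutines.** NFDH [2] packs a set X with widths at most p into a box of size p × (2A(X)/p + h_max(X)). We also use the following two theorems.

**Theorem 2 (Steinberg [17]).** *A set X with widths at most w ≤ p and heights at most h ≤ q can be packed into a p × q box in polynomial time if 2A(X) ≤ pq − (2w − p)₊(2h − q)₊.*

**Theorem 3 (Jansen and Solis-Oba [9]).** *Fix ε₀ > 0. Given rectangles with profits and a 1 × q box, one can pack into 1 × (1 + ε₀)q, in polynomial time, a subset with at least 1 − ε₀ times the best profit that fits into the box.*

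**Two stacks.** The next statement is Lemma 1 and Corollary 1 of [5]. It is stated there with h(W)/2 in place of u, and the proof there gives u.

**Lemma 1 ([5]).** *Let a set W of rectangles wider than 1/2 and a disjoint set Z of rectangles higher than 1/2 be packed in the unit square. Split W by whether the centre lies in the lower or the upper half, and let u ≤ h(W)/2 be the smaller total height. Then the following is a packing: W is stacked on the floor, right-aligned and widest first, and Z hangs from level 1 + u, left-aligned and highest first.*

**Constants.** We use constants

κ = 10⁻³ ≫ τ ≫ ζ ≫ χ ≫ α ≫ a ≫ β ≫ ψ ≫ φ ≫ d ≫ b ≫ θ ≫ ℓ ≫ η ≫ ε ≫ δ ≫ ρ ≫ γ ≫ ξ ≫ λ

and integers K ≪ N ≪ N₁ ≪ M. Each is sufficiently small, or large, as a function of its predecessors. The exceptions are ρ = εδ and K = ⌊ξ/λ⌋. We put N₂ = ⌈1/ℓ⌉N₁ and

E = 1/2 − η, H = 1 + E.

The values d, δ, γ and λ are chosen by pigeonhole arguments in Section 4. All constants come from a finite set that does not depend on I. The notation O(·) hides absolute factors. The word *bounded* and the symbols ≲, ≳ hide factors that depend on the constants preceding M.

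**Plans.** A rectangle is *flat* if it is lower than δ. List the other rectangles by non-increasing height. A *plan* marks at most M of them and cuts the remaining list into at most M intervals. Each interval is declared a *block* or a *group*.

The plan changes the instance in two ways:

- A block X is replaced by one rectangle of size w(X) × h_max(X).
- For a group X, a *slot* of size (w(X)/M) × h_max(X) is added.

We call I *good* if for some plan the changed instance fits into height 3/2 − η/2.

**Lemma 2.** *A good instance with A(I) ≤ 1 can be packed into height 3/2 in polynomial time.*

*Proof.* Try all the polynomially many plans. Give profit 1 to marked rectangles, blocks and slots. Give a member r of a group X the profit w(r)/w(X), and give a flat rectangle its area. The total profit is at most 3M + 1.

Apply Theorem 3 with ε₀ = η/(100M²). For the right plan, the lost profit is at most η/(25M). So all marked rectangles, blocks and slots are packed, and the missing members of each group fit side by side into its slot. NFDH puts the missing flat rectangles on top, in height at most 2η/25 + δ. The total is below 3/2. ∎

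**Algorithm.** It suffices to treat instances with OPT(I) ≤ 1.

**Lemma 3.** *If all instances with OPT(I) ≤ 1 can be packed into height 3/2 in polynomial time, then Theorem 1 holds.*

*Proof.* Scale the heights to integers, so that OPT(I) is an integer. For an integer T, divide the heights by T, run the procedure and check its output. It succeeds whenever T ≥ OPT(I). Binary search finds a T at which it succeeds while it fails at T − 1, where 0 counts as a failure. Then T ≤ OPT(I). ∎

> **Algorithm 1** (for OPT(I) ≤ 1)
>
> 1. If the conditions of Lemma 4, 5 or 6 hold, return the packing of that lemma.
> 2. Otherwise run the method of Lemma 2 for each admissible choice of the constants, and return the lowest packing found.

Section 3 gives the three direct methods. Section 4 prepares an optimal packing, and Sections 5 to 9 rearrange it under various conditions to show that I is good. Section 10 verifies that no case is missing.

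## 3 Direct methods

**Lemma 4.** *If the rectangles wider than 1 − 100ζ have total height v ≥ 1/2 + 200ζ, then I can be packed into height 3/2 in polynomial time.*

*Proof.* Let W be the rectangles wider than 1/2, and Z the other rectangles higher than 1/2. Put u = h(W) and t = w(Z). In an optimal packing Z lies within 100ζ of the walls, so t ≤ 200ζ.

Place W and Z by Lemma 1. A box of size (1 − t) × (3/2 − u) remains. The remaining set X satisfies

2A(X) ≤ 2 − u − v(1 − 200ζ) − t ≤ 3/2 − u − t = (1 − t)(3/2 − u) − t(u − 1/2).

Theorem 2 applies with w = h = 1/2. ∎

In the next two proofs a rectangle is *long* if it is higher than 1/2 − 10κ. The other rectangles under consideration will have area at most τ. Those higher than √τ form a row Y of width at most √τ, and the rest form a set F. For u ≤ 1/2, let F_u be the members of F wider than 1 − u. Then h(F_u) ≤ 2τ, and NFDH packs F ∖ F_u into a box of size (1 − u) × 5√τ.

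**Lemma 5.** *Let V₀ be the rectangles wider than 1 − ζ. Suppose that*

*3.1. Lemma 4 does not apply and h(V₀) ≥ 1/2 − τ, and*

*3.2. the rectangles outside V₀ whose height is not within κ of 1/2 have area at most τ.*

*Then I can be packed into height 3/2 in polynomial time.*

*Proof.* Define the long rectangles, Y and F outside V₀. No long rectangle is wider than 1 − 100ζ, since Lemma 4 would apply. In an optimal packing, long rectangles that are not within ζ of a wall overlap all of V₀, so they do not overlap each other. Hence the long rectangles have total width at most 1 + 4ζ. Those higher than 1/2 + τ have total width at most 2ζ.

If the long rectangles have total width at most 1, put u = 0. Otherwise list them by increasing height. To *extract* a set, remove the shortest prefix of width at least 4ζ from the list. The extracted set is its last member if that alone has width at least 4ζ, and the whole prefix otherwise.

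If the long rectangles of height at most 1/2 have width below 4ζ, remove them all and call them G₁. Otherwise extract G₁. Then extract G₂, and let u = min(w(G₁), w(G₂)). We have u ≤ 1/2 and h_max(G₁) ≤ 1/2. Without the narrower of G₁ and G₂, the long rectangles fit into one row.

Put W = V₀ ∪ F_u. We claim that h_max(G₂) + h(W) ≤ 1. If G₂ is a single rectangle, it overlaps all of W, and the claim follows. Otherwise u < 8ζ, and the rest of the list has width above 88ζ. One of its members then meets [8ζ, 1 − 8ζ]. That member overlaps all of W and has height at least h_max(G₂).

Place W and the long rectangles higher than 0.6 by Lemma 1. Put the other long rectangles in a row on W. Those higher than 1/2 + τ go to the far left, and the wider of G₁, G₂ goes to the right wall. The narrower set goes on top of the wider one. By the claim it ends at or below level 3/2.

Between x = 2ζ and x = 1 − u, everything above level 1 + κ is free. Put Y there. The box for F ∖ F_u goes into the top left corner. ∎

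**Lemma 6.** *If the rectangles whose height is not within κ of 1/2 or of 1 have area at most τ, then I can be packed into height 3/2 in polynomial time.*

*Proof.* Let T be the rectangles of height at least 1/2 + 10κ, let C be the other long ones, and put D = 1 − w(T). An optimal packing splits C into a lower and an upper row, each of width at most D.

We find a partition of C into two rows of width at most D and a set U of width u ≤ 1/50. If U ≠ ∅, we also find a subset X_i of row i, of width at least u, for i = 1, 2, such that

h_max(X₁) + h_max(X₂) ≤ min(1, 3/2 − h_max(U) − h(F_u)).  (1)

If |C| < 200, guess the optimal rows. Otherwise call the 200 widest members *big* and the rest *small*. Guess the rows of the big members and their roles below. Let r be the narrowest big member, and put z = w(r) ≤ 1/100 and e = w(C) − 2D + z ≤ z.

If w(U) ≥ e, then any feasible partial assignment that includes the big members outside U can be completed greedily. So if e ≤ 0 we take U = ∅. Now let e > 0. The lines that meet both optimal rows then have measure at least D − z ≥ 99z.

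*Case 1. Either h(r) ≤ 1/2, or the small members of height at most 1/2 have width at least e.* Take U = {r} in the first situation. In the second, take the lowest small members, with total width in [e, 2z).

The lines in [2z, 1 − 2z] that meet both rows and avoid U have measure at least 93z. Let t₁ be the median height of the lower rectangle on these lines, and put t₂ = 1 − h(F_{2z}) − t₁. Then row i contains, outside U, rectangles of height at most t_i and total width at least 46z.

If the big ones among them have width at least 2z, they form X_i. Otherwise the small ones have width at least 44z. We then let X_i consist of the lowest unused small members of C, with width in [2z, 3z). They have height at most t_i and fit into row i. So (1) holds.

*Case 2. Otherwise.* Now h(r) > 1/2, and the other row covers at least e of the x-range of r. So a big rectangle q overlaps r. Both overlap all of F_z, which gives h(q) + h(r) + h(F_z) ≤ 1.

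If the row of r has a big member q′ of height at most 1/2, take U = {r} and use {q} and {q′} as the sets X_i. If not, put all members higher than 1/2 into one row. Put the other big members, which all lie in the row of q, into the other. The rest is U and has width below e. Use {q} and {r} as the sets X_i. Either way (1) holds.

*The packing.* Put T on the left. Let X₁ be the wider of the two sets, and put its row on the floor with X₁ at the right wall. Put X₂ on X₁ and U on X₂. The rest of the second row goes to level 1/2 + 10κ. Sort each of these parts by height. Put F_u at the very top, and the box for F ∖ F_u below it and left of U.

The members of C whose height is not within κ of 1/2 cover O(1) intervals of total length at most 3τ. So some interval of length √τ left of U avoids them and contains no end of T or X₂. If it lies over T or X₂, put Y there at level 1. Otherwise put Y there at level 1/2 + κ and raise the upper rectangles that meet it onto Y. They end at or below level 3/2 − 8κ. ∎

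## 4 Preparing an optimal packing

From here on nothing is computed. We fix a packing of I in the unit square and show that I is good.

**Pieces.** Stretch the y-coordinates by 1 + 2ε. Every non-flat rectangle can then be rounded up to a height that is a multiple of ρ and aligned with the horizontal grid of mesh ρ.

By pigeonhole, choose δ so that the flat rectangles higher than ερ have area at most ε. Remove them, together with the flat rectangles that cross a grid line. NFDH packs all of these into height O(ε).

In each grid row, a maximal interval free of non-flat rectangles is a *cell*. A cell is always moved with its contents. Cells and rounded rectangles are *pieces*. We rescale the height to 1 and keep the symbol ρ for the mesh.

A piece is *narrow* if its width is at most λ, *wide* otherwise, and *very wide* if its width exceeds 1 − λ. A *margin piece* lies within λ of a wall. Every piece that is not a margin piece overlaps all very wide pieces. We write v(X) for the total height of the very wide members of X.

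The multiples of ξ and the sides of the wide pieces cut the square into vertical *lanes*. A wide piece that meets a lane *crosses* it completely.

**Lemma 7.** *After putting pieces of total height at most ε on top, we may assume the following.*

*4.1. The pieces wider than 1/2 with height in (ρ, d) have total height at most φ/20.*

*4.2. Every piece that is not very wide has width at most 1 − γ.*

*4.3. There are at most K/10^{1/ρ} lanes, and any N₂ narrow pieces have total width at most ξ.*

*Proof.* Rectangles, or pieces, wider than 1/2 have total height at most 1. Among sufficiently many rapidly decreasing candidates for d, the height ranges in 4.1 are disjoint, so one candidate works. The same argument applied to the width ranges (1 − γ, 1 − λ] gives 4.2.

For 4.3, take a rapidly decreasing sequence λ₀, λ₁, … The pieces have total width at most 1/ρ. So for a bounded index i, those with width in (λ_{i+2}, λ_i] have total width at most ξ′ = ξ/(8·10^{1/ρ}). Put λ = λ_{i+1}. There are at most 1/(ρλ_i) + ξ′/λ wide pieces, and any N₂ narrow ones have width at most ξ′ + N₂λ_{i+2}. ∎

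**Bundles.** A piece is *critical* if its height is within θ of 1/2. Lower pieces are *short* and higher ones are *tall*. A *class* consists of all pieces of one height, and its *gap* is 1 minus that height.

A piece that is not short is *paired* if it overlaps a piece of height at least 1/2 − φ, called a *partner*. Otherwise it is *lone*. A *bundle* is a maximal set of narrow, non-short pieces inside one lane that have the same y-range and are all paired or all lone. There are at most K bundles. Wide pieces, and non-short pieces that cross a lane boundary, are bounded in number. We mark them unless they are cells or are put into blocks.

For a set X of pieces, let σ_k(X) be the largest z ≥ 0 with Σ_{p∈X} min(w(p), z) ≥ kz. It has the following properties.

- Fewer than k members are wider than σ_k(X). The others have total width between σ_k(X) and kσ_k(X).
- If σ_k(X) > 0, some subset has width in [σ_k(X), 2σ_k(X)).
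- If X is split into j parts, one part X′ has σ_{⌊k/j⌋}(X′) ≥ σ_k(X).

Throughout, **s denotes the maximum of σ_N over the critical bundles**, or 0 if there are none.

**The goal.** A class is *settled* in a packing if, after boundedly many of its pieces are marked, one of the following holds:

- the rest form boundedly many blocks, or
- the rest have total width x, and there is an empty box as high as the class and of width ≳ x.

One box may be shared by several classes, and cells need not be settled. Since ε ≪ η, *I is good if all pieces can be packed into height H with all classes settled.*

A *reserve of height t* consists of O(K) disjoint empty boxes of height t and total width at least γ²/4. We will *set aside* narrow pieces of total width O(ξ/ρ). If they are no higher than t, they fit greedily into the reserve, because Kλ ≤ ξ. What is left of the reserve settles all classes of height at most t.

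**Modifying packings.** To *lift at level y by t* is to raise by t all pieces whose bottom is at least y.

A layer without very wide pieces can be *narrowed*. It splits into two layers of the same height and of width 1 − γ/2, namely the pieces that meet its leftmost γ/2 and the others. This uses 4.2.

The *down-closure* of a set is obtained by repeatedly adding every piece that lies under a member. Its *skyline* at x is the highest top of a member over x, or 0 if there is none. Up-closures are defined symmetrically.

**Lemma 8.** *(a) Suppose that very wide pieces of total height v above level y have been removed, and that no margin piece has its bottom above y. Raise each non-margin piece with bottom at least y by t plus the height of the removed pieces that were above it. The result is a packing of height at most 1 + t. Every line outside the margins has an empty segment of length t + v. Over an unraised piece that reaches level y there is free height t plus the height of the removed pieces that overlapped it.*

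*(b) Suppose each member of a set meets one of O(1) intervals of length at most λ. Then every interval of length γ/4 contains one of length γ² on which the skyline of its down-closure is constant. All other pieces meeting that interval lie above the skyline.*

*Proof.* (a) The raises of two raised pieces differ by the height of the removed pieces between them, which is at most their distance. No raised piece lies under an unraised one. The same count gives the free heights.

(b) For each grid level, the members whose top is at least that level cover O(1) intervals outside the given ones, because each is joined to a generator by a chain of higher overlapping members. So the skyline has O(1/ρ) steps there. ∎

## 5 Very wide pieces fill half of the height

**Lemma 9.** *Suppose that Lemmas 4 and 5 do not apply, and that*

*5.1. for some non-short piece, the very wide pieces whose y-ranges are disjoint from its own have total height at least 1/2 − 4b.*

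*Then I is good.*

*Proof.* Let v be the total height of all very wide pieces. The *core* consists of the pieces that are neither very wide nor margin pieces. Pushed together, it has height 1 − v ≤ 1/2 + 4b.

Let Z be the margin pieces higher than 1/2 + χ, so w(Z) ≤ 2λ. Place the very wide pieces and Z by Lemma 1, with Z hanging from level 1 + u. The classes of Z are blocks.

Let v₀ be the height of the rectangles wider than 1 − ζ inside the very wide pieces. If v − v₀ ≥ 2ζ, we can *thin* the stack. We replace some of its cells by the rectangles wider than 1 − ζ that they contain, until the stack has shrunk by ζ. The other contents of these cells have area at most 3ζ and fit into a box of size (1 − ζ) × 7ζ.

*Case 1. v ≥ 1/2 + α.* If v > 0.9, thin the stack, which is possible because Lemma 4 does not apply. Narrow the core and put everything right-aligned on the stack. The height is at most 2 − v, plus 7ζ if v > 0.9. Next to Z there remains a reserve of height 1/2 + χ, which takes the other margin pieces.

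From now on v < 1/2 + α. Call a core piece a *brick* if its height is at least 1/2 − χ. No two bricks overlap.

*Case 2. The lines meeting no brick have measure at most χ.* The rest of the core has area at most 2χ. We have v − v₀ ≥ 2ζ, since otherwise Lemma 5 would apply. Thin the stack.

The bricks overlapped no member of Z, so they fit in one row beside Z. This row ends at or below level 1 − ζ. The core pieces of height at most √χ go into a top layer of height 2√χ. The box from the thinning goes left-aligned below that layer. At the right wall a box of size ζ × (1/2 + χ) remains. It takes all other pieces, of total width at most 3√χ, and settles their classes.

In the remaining cases put ω = γ². Call a core piece *nearly full* if its height is at least 1/2 − χ/10.

*Case 3. At one wall, say the left, the nearly full pieces meeting [0, ω] lie inside it and have total width at most ω/2.* Take out all core pieces inside [0, ω]. No piece crossing x = ω is nearly full. So after flipping the core if necessary, there is a level y ∈ [1/4 − α, 1/2 − χ/30] of the core that is interior to none of them.

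Put the core at the very top. Move the pieces that cross x = ω below y, right-aligned, into the layer of height E between the stack and the core. The part of this layer over [ω, γ/2] takes the margin pieces and removed pieces lower than 1/2 − χ/10. Over [0, ω] we get a notch from level v to level v + E + y. It has room for the other margin pieces, the other removed pieces and a box that settles all classes outside Z.

If y ≥ u + α, the notch also contains Z and we are done. Otherwise y and u are both within 2α of 1/4. By 5.1 the distinguished piece then lies within O(α) of the levels [1/4, 3/4], and outside its y-range all but 5b of the height belongs to very wide pieces.

In this situation keep in Z only the pieces higher than 0.72. The others fit into the notch. The core pieces that originally missed the levels [0.28, 0.72] lie in layers of total height at most 0.07. Narrow these and add them to the layer under the core, which has room because y + 0.14 < E. Every remaining core piece originally lay beside every member of Z. So the core can be shifted right until it clears Z.

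*Case 4. None of the above.* At each wall, a nearly full piece meets the zone at distance between ω/2 and ω. Choose a lane within [ω, 1 − ω] in which the lines meeting no brick have measure at least 12λ. Set aside the narrow non-bricks meeting it and slide its bricks together. This opens a corridor of width 10λ, crossed only by wide non-bricks.

Those that come within ω/2 of a wall overlap a nearly full piece, so their total height is at most χ/4. Put them right-aligned on top. Choose a level that is interior to none of the others and has distance at most 1/2 − χ/3 from both the bottom and the top of the core.

Raise the part right of the corridor by 1/2 − χ/3, together with the crossing pieces above this level. Shift the left part right by 10λ, together with the crossing pieces below the level. The total height is at most 3/2 − χ/12. The leftmost 10λ is now free above the stack and serves as the notch. Over the left part, in [10λ, ω/2], there is a reserve of height E. ∎

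## 6 A tall bundle dominates the critical pieces

In this section and the next, s ≤ 1/N³.

**Columns and boxes.** In the critical bundles, mark the pieces wider than s. The others have total width at most NKs. A bundle is *simple* if none of its pieces overlaps a non-short piece. Tall bundles are simple. Narrow non-short pieces outside simple bundles are *frozen*.

Cut the narrow short pieces into vertical slices. In each lane, collect the lines that meet no frozen piece at one place. Sort them first by the simple bundle they meet and then by the y-ranges of their slices. Do the same with the lines whose frozen pieces are all marked, separately between any two consecutive sides of marked frozen pieces. Wide and frozen pieces stay intact.

Each simple bundle now fills one rectangle, its *column*. The slices on sorted lines form at most N² *boxes*. Refill these greedily with whole pieces of the right height. At most N² pieces remain, together with further pieces of total width at most NKs/ρ. Set them aside.

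From now on columns and boxes are moved like pieces. The lines without frozen pieces form at most K intervals of constant pattern. So if all lines of an interval of length γ² have an empty segment of length t, there is a reserve of height t.

**One cut.** Let c₁ be a tall column with gap ν₁. Let S be the set of pieces over or under it, which can be stacked in height ν₁. To *cut at c₁* is to remove S, shift everything left of c₁ to the right by its width, and stand c₁ on the floor at the left wall. We then call c₁ the *wall column*.

Suppose now that the contents of the columns are redistributed, and that every column other than c₁ receives at least its old width. Widen each such column by shifting right all pieces that begin at or right of its right side. This causes no collision, and pieces passing over or under the column stay where they are. The total content is unchanged, so c₁ shrinks by exactly the added width, and the packing has width 1 again. *We therefore only need to check that each column has enough free height for what it receives.*

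To *serve a class at scale z*, mark its pieces wider than z. Cut the rest, in order, into blocks with widths in [z, 2z), where the last may be narrower. Distribute the blocks so that the content of each column of the class changes by less than 2z. Marked pieces and blocks of width at least z are *units*. Two extra units of scale at least z, called *spacers*, restore the old width of a column. Two more make up for anything of width at most 2z that the column gives away.

**Lemma 10.** *Suppose that 5.1 fails, and that*

*6.1. s = 0, or some tall bundle with gap at least b has σ_{N₂} ≥ N³s.*

*Then I is good.*

*Proof.* Let c₁ be a tall column with the largest σ_{N₁}. Call this value z₁ and the gap ν₁. Then z₁ ≥ N³s. If z₁ = 0 or there is no tall column, mark all non-short pieces and put a reserve on top. So let z₁ > 0.

Call a short piece or box *dangerous* if its height is at least 1/2 − ν₁ + η. For a column c_i, let f_i and g_i be its distances from the ceiling and the floor.

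*Case 1. v(S) ≤ ℓ/20.* We treat the tall classes in stages. In stage i, let c_i maximize σ_{iN₁} among the columns of untreated classes. Call the value z_i and the gap ν_i. If z_i = 0, mark what is left and stop. Otherwise:

- Serve at scale z_i the untreated classes with gap at most ν_i + ℓ.
- Declare the other untreated classes with gap at least 1/2 − ν_i + ℓ/10 to be *guests* of stage i. After marking, they have total width ≲ z_i.

Let k be the last stage with z_k > 0. Then ν_{i+1} > ν_i + ℓ, and ν_{k−1} + ν_k < 1/2 + ℓ/10. Hence

ν_i + ν_j < 1/2 − 0.9ℓ for all i < j with (i, j) ≠ (k − 1, k).  (2)

For i ≥ 2, column c_i takes its spacers from c_{i−1}. Every other column served in stage i takes them from c_i. One unit of each c_i moves to the wall column as a *host*.

There are enough units. Fewer than (i − 1)N₁ pieces of c_i are wider than z_{i−1}, so c_i has at least N₁/3 units of width at most 2z_{i−1}. It gives away at most 3K·2^{1/ℓ} of them.

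Flip the packing so that f_k ≤ g_k, and put

f = max(0, f₂, …, f_k), p = max(ℓ, g₂ − ν₁, …, g_k − ν_{k−1}).

Cut at c₁ and put the very wide part of S at the top. Raise the pieces with bottom at least 1 − f by E − v(S). Raise the other pieces with bottom at least 1/2 by ℓ. All spacers now fit and end at or below level 1 + p. Stack the rest of S from that level, at distance γ/2 from both walls.

This is feasible if f + p + ν₁ ≤ 1/2 − 0.9ℓ. For k = 1 this holds because ν₁ < 1/2 − θ. Otherwise let f = f_i, and note that f_k + ν_{k−1} < 0.4. There are four possibilities.

- If p = g_i − ν_{i−1}, the sum is at most ν_i < 1/2 − θ.
- If p = g_j − ν_{j−1} with j < i, the sum is at most f_i + ν_j. This is below 0.4 if i = k, and (2) applies if i < k.
- If p = g_j − ν_{j−1} with j > i, then f_i ≤ ν_{j−1}. The sum is at most ν₁ + ν_j with j ≥ 3, and (2) applies.
- If p = ℓ, the sum is below 0.41 if i = k. If i < k it is at most ν₁ + ν_k with k ≥ 3, and (2) applies.

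Over the host of stage i there is free height 1/2 + ν_i − ℓ/10, which settles its guests. If s > 0, the bundle of 6.1 is treated in a stage with z_i ≥ s and ν_i ≥ θ + ℓ/10. That host also settles the critical classes. Next to the right wall there is a reserve of height E − 2ℓ, which settles the short classes.

*Case 2. Some dangerous box of width at least 3z₁ shares a level with c₁.* Set its contents aside and lift at that level by E. This gives a reserve of height E. The emptied box now has height at least 1 − ν₁, so it takes a subset of c₁ with width in [z₁, 2z₁). The space vacated in c₁ has height at least 1. It settles all non-short classes, since after marking they have total width ≲ z₁.

*Case 3. Case 2 fails, but there is a dangerous box of width at least 3z₁.* Let h be its height, and flip so that f₁ ≥ g₁. We create a reserve of height E − g₁.

A box higher than that is dangerous and higher than f₁, so it shares a level with c₁ and is narrower than 3z₁. The narrow short pieces higher than the reserve therefore have total width at most 4N²z₁. Cut at c₁ and put them on top of the wall column, with spare room that settles their classes.

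Stack the very wide part of S at the top, right-aligned and with the widest pieces uppermost. If none of it lay above c₁, stack the rest of S right-aligned below it. The reserve is then next to the wall column.

Otherwise set aside the remaining short margin pieces. Apply Lemma 8(a), with t = E − v(S), at the bottom of the lowest very wide piece above c₁. This opens an empty layer of height at least E − g₁ between the margins. It takes the rest of S, and the reserve fits beside that.

The pieces of S wider than 1 − 2z₁ overlap the dangerous box, whose y-range is disjoint from that of c₁. So their total height is at most ν₁ − h. Since h ≥ 1/2 − ν₁ + η, we have 2(1 − ν₁) + (ν₁ − h) ≤ H. A subset of c₁ with width in [z₁, 2z₁) can therefore stand on top of the left end of the wall column. The space it vacates settles all non-short classes.

*Case 4. v(S) > ℓ/20, and every dangerous box is narrower than 3z₁.* Serve all tall classes at scale z₁ with spacers from c₁. Cut at c₁ and stack S at the top, right-aligned and with the widest pieces uppermost. The narrow dangerous pieces have total width at most 4N²z₁. They go on top of the wall column, where the free height is at least E, again with room to spare.

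Set aside the other short margin pieces. Flip so that at least half of v(S) lay above c₁. Apply Lemma 8(a) at level 1/2 + θ with t = E − ν₁. Every tall column then has room for its spacers. We get a reserve of height E − ν₁ + ℓ/40, which settles the short classes that are not dangerous.

If s > 0, the critical classes remain. Let V′ be the pieces of S wider than 1 − s/10.

Suppose h(V′) < b/2. Move a block of width at least s from the class in 6.1 to the left end of the wall column, and replace it by spacers. Over it there is a free box of width s/10 and height H − b/2 − (1 − b) ≥ 1/2 + θ.

Suppose h(V′) ≥ b/2. In this case choose the flip so that at least half of h(V′) lay above c₁. All of V′ crosses the critical bundle that attains s, so this bundle is simple. Every non-short piece with bottom at least 1/2 − θ lies beside a member of V′. These pieces have total width at most s/5, and we take them out.

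Lemma 8(a) can now be applied at level 1/2 − θ instead. The reserve is as high as before, and the critical column gains t + b/4, which is enough for spacers. Move a subset of it with width in [s, 2s) to the wall column. Only very wide pieces lie above this subset, and v(S) < 1/2 − 4b because 5.1 fails. So the free height over it is at least 1/2 + θ. This space takes the removed pieces and settles the critical classes. ∎

## 7 Pieces slightly lower than 1/2 dominate the critical pieces

**Lemma 11.** *Suppose that 6.1 fails, and that*

*7.1. the narrow pieces with height in [1/2 − α, 1/2 − θ) have total width at least N¹⁰s.*

*Then I is good.*

*Proof.* Form columns and boxes as in Section 6. Let c be the widest box with height in the range of 7.1. Its width μ is at least N⁷s. Call the classes with height in [1/2 − θ, 0.95) *guests*. After marking they have total width ≲ s, because 6.1 fails.

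Let c₁ maximize σ_{N₂} among the columns with gap at most 0.05. Call the value z₁ and the gap ν₁, and define S and dangerous pieces as before. If z₁ = 0 or there is no such column, empty c and lift by E at a level through it. This settles everything. So let z₁ > 0.

*Case 1. Some dangerous box has height at least 1/2 − α and width at least max(3z₁, μ/(10N²)).* It shares a level with c₁, and we proceed as in Case 2 of Lemma 10. A third of the box stays empty and settles the guests.

If ν₁ ≥ α + η, then z₁ < N³s and c itself is such a box. So in the other cases ν₁ < α + η. In these cases we empty c, serve the classes with gap at most 0.05 at scale z₁ with spacers from c₁, and cut at c₁.

*Case 2. v(S) ≤ ℓ/20.* Put the very wide part of S at the top. Flip so that the top y of c is at least 0.7, and lift at y by E − v(S). Let X be the unlifted pieces with bottom at least 0.95. Once X is moved, the spacers fit below level 1.05.

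If c comes within γ/2 of a wall, lift X as well. Stack the rest of S from level 1.1, against the opposite wall.

Otherwise X falls into a part left of c and a part right of c. Put these into the layers [1.05, 1.1] and [1.1, 1.15], both on the wider side of c. Stack the rest of S just below the lifted pieces, against the wall of the wider side.

In both situations the free height at c is at least 0.95, which settles the guests. Within γ of the wall nearer to c there is a reserve of height E − ℓ.

*Case 3. v(S) > ℓ/20.* The narrow dangerous pieces have total width at most 3N²z₁ + μ/5. With room to spare, they fit either all on top of the wall column or all into half of the enlarged c. Stack S at the top and set aside the other short margin pieces. Flip so that very wide pieces of height v ≥ ℓ/40 lay above c₁, and put t = E − ν₁. It suffices to obtain a reserve of height t + v while c and the served columns gain nearly t.

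If c reaches level 1/2 + θ, apply Lemma 8(a) at a level in [1/2 + θ, 0.6] through c.

Otherwise let U be the up-closure of c, without c, together with all pieces whose bottom is at least 0.95. Let D be the down-closure of the margin pieces. Raise U ∩ D by t, and raise U ∖ D as in Lemma 8(a). No piece of U ∖ D lies under a piece of D, so this is feasible.

By Lemma 8(b), applied twice, there is an interval of length γ² on which the lower boundary y₁ of the up-closure of c and the skyline y₂ of D are both constant. If no piece of U ∩ D meets it, the reserve is there. Otherwise these pieces lie between y₁ and y₂, and y₂ − y₁ ≤ 2α. Put them into a layer on top and reduce all raises by y₂ − y₁. The empty spaces below and above them merge into a reserve of height t + v. ∎

## 8 A lone critical bundle

In this section and the next we assume the following.

8.1. s > 0, and after boundedly many are marked, the pieces with height in [1/2 − α, 1 − b] have total width ≲ s.

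We return to the packing of Section 4, without columns and boxes.

**Lemma 12.** *Suppose that 8.1 holds and 5.1 fails. Let B be a lone bundle of height h with σ₄(B) ≳ s, and let S be the wide pieces crossing its lane. Suppose that*

*8.2. B is critical, or else h ∈ (1/2 + φ, 1/2 + α] and h(S) ≤ 2φ.*

*Then I is good.*

*Proof.* Whatever overlaps a piece with gap below b lies within b of the floor or the ceiling. Put all of this into layers of total height 2b and delete it from S. Move the lines of the pieces with gap below b to the left wall, where these pieces form blocks.

Set aside the narrow pieces that overlap B. Their heights are at most min(1/2 − φ, 1 − h − v(S)). Take out B and collect its lines into one corridor of width ω = w(B) ≤ ξ. Only S crosses the corridor. Let L and R be the parts to its left and right.

It suffices to find an empty box of size ω × max(1, 2h), which we call the *tower*, and a reserve that takes the pieces set aside and has height at least 1/2 − α. In the tower we stand a subset of B with width in [σ₄(B), 2σ₄(B)) on top of the rest of B. The space beside them settles the classes in 8.1.

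In the *plain layout*, L is shifted right by ω and the tower stands at the left wall. The set S is stacked right-aligned above level 1, with its very wide pieces and the two layers at the top. The height is 1 + h(S) + 2b, and next to the tower there is a reserve of height E − v(S) − 2b. This proves the lemma under the second alternative of 8.2.

Now let B be critical. Let v⁺ and v⁻ be the heights of the very wide pieces of S above and below B, and flip so that v⁺ ≥ v⁻.

**Case 1. v⁺ < d.** The reserves in this case have height at least 1/2 − φ. If h(S) ≤ 1/2 − d/2, the plain layout works. Otherwise it suffices to save a height of d.

Suppose the pieces of S of width at most 1/2 and height below d have total height at least φ/20. Then put two stacks of them, with heights in [d, 2d), side by side at the top. This saves d.

If not, 4.1 applies, and every piece of S is lower than 1/2 − φ. So among the pieces of S that are not very wide, we find either cells of total height at least φ/5 or two pieces of height at least d. We form pairs (p, p′) as follows.

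- With cells, take the side of B that has more of them. Match the outer half (the pieces p) with the inner half (the pieces p′).
- With two pieces of height at least d on one side, take two consecutive such pieces and let p be the outer one.
- Otherwise the two pieces lie on opposite sides, and p is the wider one.

Flip so that the pieces p lie above B. Let [x, x′] be the x-range of p. A pair is of *type R* if R has width at least γ/4 and w(p′) ≤ 1 − x − γ/4. *Type L* is the mirror image. All other pairs are of *type 0*. Keep pairs of one type for which the values min(h(p), h(p′)) add up to at least d.

*Type R* (type L is symmetric). Let 1 − t be the lowest bottom of a kept piece p. Raise R by t, together with the pieces of S above level 1 − t. Turn L upside down and shift it right by ω.

The recess that p left in L now lies below R. Put p′ there, starting at x + ω. If p′ is higher than p, first lower the part of L below the recess by the difference. Stack the rest of S underneath, within [ω, 1 − γ/2]. The remaining very wide pieces and the two layers go to the very bottom.

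The height is at most 2 − h − d + 2b. The tower is at the left wall and ends at the top of L. The reserve is at the right wall under R.

*Type 0.* If one of L and R were narrower than γ/4, the pair would have the type of the other, by 4.2. So both width inequalities fail. With m = 1 − w(p′) ≥ γ, this means x > m − γ/4 and 1 − x′ > m − γ/4. Hence w(p′) ≥ w(p) + γ/2. If h(p) ≤ h(p′), use the plain layout with p in the hole of p′.

Otherwise we have two consecutive pieces on one side of B. The levels between them span less than φ/2, and we move this whole layer to the top. Mirror so that p′ is at distance at least γ/2 from the right wall. Then p′ begins at least γ/4 left of p.

Shift L right by ω, and raise the part of L above the top of p′ by h(p) − h(p′). Put p into the lower left corner of the hole of p′. A piece of R in its way would overlap both p and p′ and lie between them, and such pieces have been moved. Stack the rest of S above L, within [ω, 1 − γ/2].

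The height is at most 2 − h − h(p′) + 2b. The tower is at the left wall, and the reserve is at the right wall above R.

**Case 2. v⁺ ≥ d and v⁻ ≤ α/2.** Let y⁺ be the bottom of the lowest very wide piece of S above B. The non-margin pieces above y⁺ consist of very wide pieces of total height u⁺ ≥ v⁺ and of layers of total height 1 − y⁺ − u⁺. Remove them and the rest of S, and shift L right by ω. Everything that still reaches above y⁺ lies within 2ξ of a wall.

Narrow the layers. Stack them, and the removed pieces of S that are not very wide, from level y⁺ within [γ/4, 1 − γ/4]. The removed very wide pieces go to the top. The height is at most

y⁺ + 2(1 − y⁺ − u⁺) + (y⁺ − h − v⁻) + u⁺ + v⁻ + 2b = 2 − h − u⁺ + 2b ≤ H.

Since 5.1 fails, u⁺ + v⁻ < 1/2 − 4b, so the tower fits at the left wall. Over [2ξ, γ/4] there is a reserve of height E − v⁻ − 2b, which is high enough.

**Case 3. v⁻ > α/2.** Define y⁺ and u⁺ as before, and y⁻ and u⁻ symmetrically. Both levels are at distance at least α/3 from 1/2. Call the non-margin pieces between them, other than those of S, *middle pieces*. Set aside the margin pieces lower than 1/2 − φ, and call the other margin pieces *posts*.

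Remove S and all non-margin pieces outside [y⁻, y⁺]. Put the upper very wide pieces at the top. Drop the lower ones to the floor in their old x-positions. This is possible because no post lies under them.

Narrow the removed layers. Half of the narrowed lower layers fill the levels from u⁻ to y⁻. Everything else is stacked from level y⁺. All narrowed layers and stacked pieces stay within [γ/4, 1 − γ/4]. As in Case 2, the height is at most 2 − h − u⁺ − u⁻ + 2b, which leaves α/2 to spare. Beside the upper stack there is a reserve of height E − 2b.

If the corridor is within γ/8 of a wall, the tower fits into it above level u⁻, again because 5.1 fails. Otherwise all very wide pieces belong to S. We want to shift L right by ω, and only left posts that reach below y⁻ prevent this.

Add to the stack the middle pieces that cross x = λ and lie within φ of level 1/2. This costs at most 2φ. We claim that the following two situations cannot both occur:

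- a left post q reaches below y⁻ and has a middle piece o over it;
- a left post q′ reaches above y⁺ and has a middle piece o′ under it.

Indeed, o reaches above level 1/2 + φ, so it shares a level with q′ and lies to its right. Since o overlaps q, the post q ends further right than q′. The symmetric argument with o′ gives the opposite.

So we may choose the flip such that the first situation does not occur. Raise by u⁻ the left posts that reach below y⁻ and the posts over them. They meet no middle piece and stay below the top layers. Now shift L right by ω, and put the tower at the left wall above level u⁻. ∎

## 9 A paired critical bundle

**Lemma 13.** *Suppose that 8.1 holds, that Lemma 6 does not apply, and that*

*9.1. a paired critical bundle B has σ_N(B) = s, and*

*9.2. every bundle in its lane with height in (1/2 + φ, 1/2 + α] has σ₄ < s/(100K).*

*Then I is good.*

*Proof.* We move a part of B elsewhere and extend the space it leaves to height 1 − ψ.

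**Preparation.** Flip so that B is near the floor. Remove the set F of all pieces that lie within ψ of one of the levels 0, 1/2 and 1. The pieces with gap below ψ now overlap nothing. We take out their lines and will put them at one wall as blocks. Lanes and walls refer to what remains.

A wide piece that still crosses the lane of B must be a partner. Set aside the narrow pieces lower than 1/2 − α that meet the lane. The pieces higher than 1/2 + α inside the lane overlap nothing, and we collect them at one place.

Among the pieces inside the lane with height in (1/2 + φ, 1/2 + α], fewer than 4K are wider than s/(100K). The others have total width at most s/25. We take them out and call them *displaced*. The remaining pieces higher than 1/2 + φ split the lane into at most 5K stretches. One stretch contains a set B′ ⊆ B with σ_{⌊N/(5K)⌋}(B′) ≥ s.

Drop the first and last member from B′, and let Q be the interval spanned by the rest. A piece that meets Q and leaves the lane covers a whole member of B, so it is a partner. Push the other upper pieces meeting Q to the ceiling. All upper pieces meeting Q now lie above level 1/2 − φ and have nothing over them. Align the tops of the lower pieces in Q at that level, so that they protrude at most 2φ below the floor. Reorder them so that B′ is contiguous.

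Split B′ into at least N/(20K) parts of width at least s. Let B_j be the union of the j narrowest parts. Then w(B_{ij}) ≥ i·w(B_j). For a number j chosen below, bounded in terms of K, put ω = w(B_j) and G = B_{100j}. Note that w(G) ≪ λ/K. Arrange B′ so that B_j and G are contiguous and have at least 1000ω of B′ on each side.

Take out B_j and call its place the *hole*. Put the blocks at the wall on the wider side of the hole. A member of F that does not cross Q is then narrower than this side by at least 1000ω. NFDH packs these members on that side at the very bottom, in height at most 20ψ, leaving a free width ω at the wall. The members of F that cross Q go underneath, in height at most 2φ.

An *extra layer* of height E′ = E − 30ψ is still available. We insert it directly under the floor or over the ceiling. In the second case we raise the upper pieces meeting G by E′. Either way the hole extends to a free box of height at least 1 − ψ. It takes the displaced pieces and settles the classes with height in [1/2 − α, 1 − ψ].

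It remains to find a reserve and a *seat* for B_j, that is, an empty box of size ω × (1/2 + θ).

**Case 1. The pieces with gap in [ψ, 10a] have total width at least w(B₁).** Take j = 1. Add everything that overlaps these pieces to F, whose box then has height O(a). Move their lines to the wall on the wider side, beyond the blocks, and push them to the ceiling. Put the extra layer, reduced by O(a), under the floor.

Under these pieces, at the wall, the free height is at least E + ψ − 2φ. This is the seat. The extra layer contains a reserve of height 1/2 − α.

In the other cases we displace the pieces with gap in [ψ, 10a]. By pigeonhole, choose j = 3(1000K)^i with i ≤ K so that every lane has width at least 100ω or at most ω/(10K). Lanes of the second kind are *slivers*.

A piece is *long* if its height is at least 1/2 − a. A lane is *plain* if each wide piece crossing it has height within a of 1/2 or lies within 3a of one of the levels 0, 1/2 and 1. The lane of B is plain.

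**Case 2. Some lane is neither plain nor a sliver.** Say there is one right of Q. Let Λ be the first, and let x₀ be its left end. Let Λ′ be the last lane before it that is not a sliver. Set aside the narrow pieces that are not long and meet Λ′, Λ or the slivers between them. Displace the long pieces contained in the union of these slivers. The displaced pieces now have total width below 2ω/3.

Since Λ is not plain, each of its lines meets at most one long piece. All narrow long pieces in it lie between the same two wide pieces, or between a wide piece and the floor or ceiling. Align the tops of those inside Λ.

Every long piece has gap at least 10a. So one of the first three intervals of length ω in Λ has no long piece within 5a of the floor, or none within 5a of the ceiling. Call it J. Put the extra layer on that side, and flip so that this side is the floor. If B is now near the ceiling, the partners of G have been *lowered* by E′.

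Let t ≤ 3a be the highest top of a wide piece that crosses Λ′ within 3a of the floor, or t = 0 if there is none. Let Y be the set of pieces that cross Λ and meet the levels (t, t + β). They are not long, and they do not meet Λ′.

*(a) Some r ∈ Y has height at least β.* Take the pieces under r and the pieces that cross Λ′ with top at most t. Lower their down-closure by E′. Move r left by ω and down to level t + β − E′.

It then lies above this down-closure and below level t − 2φ. The pieces near it that were not lowered lie above level t − 2φ. At the old right end of r the free height is E′ + h(r), which gives the seat.

If (a) fails, then h(Y) ≤ 3β. Call a member of Y *spanning* if it does not fit between J and the right wall. A spanning piece ends within 4ω of that wall.

*(b) The spanning pieces have total height above β/2.* Let r consist of all pieces right of Λ′ that lie between the lowest bottom and the highest top of a spanning piece. Proceed as in (a), but move r left by 5ω. The seat lies at distance 4ω to 5ω from the right wall.

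*(c) The spanning pieces have total height at most β/2.* Put them, in their old x-positions, into a layer next to that of F. They avoid the hole, and E′ decreases by β/2. Remove the rest of Y as well. Take the pieces that were under Y and those that cross Λ with top at most t, and lower their down-closure by E′. Stack the rest of Y right of J, from level t + β − E′. Over J the free height is E′ + β, which gives the seat.

*The reserve.* If none of the horizontally moved pieces is very wide, they avoid an interval of length γ/4. By Lemma 8(b) there is a reserve of height E − O(β) in it. If one of them is very wide, its old bottom is at least t − β, and such a reserve lies between its new and its old position. This exceeds the height of everything set aside.

*A possible conflict.* In (a) and (b), r may collide with a lowered partner q of G that ends less than 6ω before r. Then q meets Λ′, so t = 0. In this situation we do the following instead.

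In (b), let r now be the highest spanning piece. Lower the down-closure of r by E′ without any shift. Displace the pieces that lie entirely between q and r in the x-direction. They have total width at most 20ω. Take out all of G and close its place by shifting left every piece right of it that was not lowered.

A shifted piece that arrives over q was over q or over r before, so its bottom is at least β/2. The top of q is at level O(ψ), so there is no collision. At the right wall we get a free box of width w(G) and height at least 1 + a/2.

In this box we stand B_{50j} on top of the rest of G. Beside them remains a space of width at least 50ω and height 1, which replaces the hole. Lemma 8(b) again provides the reserve.

**Case 3. Every lane is plain or a sliver.** Since Lemma 6 does not apply, the pieces whose height is not within κ/2 of 1/2 or of 1 have area at least τ/2. On a line that meets two long pieces, they occupy a length of at most 2a. So the lines meeting at most one long piece have measure at least τ/4.

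Each such line is free of long pieces within 5a of the floor or of the ceiling. After flipping, there is a lane other than that of B in which the lines that are free at the floor have measure at least τ/(10K) ≫ ω. Put the extra layer under the floor.

Set aside the narrow pieces meeting this lane that are not long. Lower by E′ the down-closure of the pieces that cross it within 3a of the floor. Consider the long pieces inside the lane with bottom below 5a. Those higher than 1/2 + a overlap no narrow piece, and we collect their lines at one place. Lower the others to level 3a − E′. They now end below level 5a, so we can slide them together on each side of that place.

This frees a box of width at least ω between the levels 3a − E′ and 5a, which is the seat. Lemma 8(b) provides the reserve. ∎

## 10 The algorithm covers all cases

*Proof of Theorem 1.* Let OPT(I) ≤ 1, and suppose that none of Lemmas 4, 5 and 6 applies. Prepare a packing as in Section 4. We show that I is good.

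If 5.1 holds, Lemma 9 applies. Otherwise, if 6.1 holds, Lemma 10 applies. Otherwise, if 7.1 holds, Lemma 11 applies.

So assume that all three fail. Then s > 0, and we know the following.

- Every critical bundle has σ_N ≤ s.
- Every tall bundle with gap at least b has σ_{N₂} < N³s.
- The narrow pieces with height in [1/2 − α, 1/2 − θ) have total width below N¹⁰s.

Together these give 8.1.

Let B be a critical bundle with σ_N(B) = s. If B is lone, Lemma 12 applies. If B is paired and 9.2 holds, Lemma 13 applies.

Otherwise the lane of B contains a bundle with height in (1/2 + φ, 1/2 + α] and σ₄ ≥ s/(100K). This bundle is lone because of its height, and for the same reason no partner crosses the lane. Some line of the lane meets a member of B and its partner. So the wide pieces crossing the lane have total height at most 2φ, and Lemma 12 applies to this bundle.

Hence I is good, and by Lemma 2, Algorithm 1 packs it into height 3/2 in polynomial time. Lemma 3 completes the proof. ∎

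## 11 Conclusion

Unless P = NP, the best absolute ratio achievable for strip packing in polynomial time is exactly 3/2. The algorithm is not practical, since its running time is a polynomial of enormous degree. It would be interesting to reach the same ratio in time O(n log n), and to know whether it can be attained when each rectangle has several admissible shapes, as in the scheduling of moldable jobs.
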